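# A short proof of the limit theorem for the sequential one-step estimator in canonical regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repeated sub-sampling allows a regression model to be fitted to data that exceed a computer's memory. The sequential one-step (SOS) estimator of Wang et al. (2022) averages Newton updates over $K$ randomly placed blocks of $n$ consecutive observations out of $N$. Their main theorem gives an expansion and a normal limit at the scale $\tau=\{1/(nK)+1/N\}^{1/2}$. We give a short, self-contained proof under the same growth conditions: $n,K\to\infty$, $n/N\to0$ and $\log K=o(n)$. The remainder is controlled by one scalar recursion, and normality follows from one application of Lindeberg's theorem. The argument improves the remainder from $O_p(\tau\sqrt{\log K/n})$ to $O_p(\tau/\sqrt n)$ and does not require Gaussian covariates. Besides the usual smoothness and information conditions, we state two requirements that the original proof uses implicitly. The likelihood has canonical form and, for the moment formulas only, the leading term has a finite variance. Counterexamples show that neither can be omitted. Both hold for linear, logistic and Poisson regression with independent Gaussian covariates.

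**KEYWORDS**

asymptotic normality, canonical link, massive data, one-step estimator, sub-sampling

## 1 | INTRODUCTION

Applications such as customer churn analysis call for regression models fitted to millions of records. When the records do not fit in memory, the analyst can distribute them over many machines or read small sub-samples on a single machine. We are concerned with the second approach.

Sub-sampling methods fall broadly into two groups. The first draws one informative sub-sample with non-uniform probabilities (Wang et al., 2018). The second draws many uniform sub-samples and combines the results. Plain averaging of sub-sample estimators leaves a bias of order $1/n$, so its normal limit is usually established for $n\gg\sqrt N$ (Gao et al., 2023; Zou et al., 2021). The same restriction appears in the normal limits for the resampled Newton method of Forneron (2022) and the one-step correction of Su and Wang (2024).

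The sequential one-step (SOS) estimator of Wang et al. (2022) avoids this restriction. It reads blocks of consecutive records by the sequential addressing scheme of Pan et al. (2021). On each block it takes one Newton step, starting from the average of all earlier estimates. Theorem 1 of Wang et al. (2022) describes the limit of this procedure, and the only proof we know is the original one. That proof sums block covariances lag by lag and derives exponential bounds for all $K$ Hessians and all $K$ scores. It then runs an induction on stochastic orders, and finally analyses a characteristic function in three regimes of $nK/N$. Gao et al. (2023) use the same three regimes for bagging.

In this article we replace these steps by three short arguments.

1. *Given the data*, each new block is independent of the current iterate. The expected remainder therefore satisfies a linear scalar recursion. No uniform bound on the scores, and no uniform upper bound on the Hessians, is needed.
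2. *Given the block positions*, the linear term is a weighted sum of independent scores. Wherever the blocks lie, no observation carries more than a fraction $2/n$ of its variance. Lindeberg's theorem then covers all regimes at once.
3. Two blocks meet with probability $O(n/N)$. This bound replaces the lag-by-lag calculation.

The scope of the theorem needs one correction. It is printed for a general likelihood, and in that generality it is false (Proposition 2). The original proof works in a narrower setting. Its Lemma 1 concerns generalised linear models, and its Lemma 2 treats the Hessian as fixed given the covariates and its inverse as integrable. We accordingly assume a likelihood of canonical form and, for the moment formulas, that the variance in question exists. In this setting we prove every conclusion of the theorem under the original growth conditions, with a smaller remainder and without the Gaussian assumption.

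Several ingredients are borrowed. The Taylor decomposition of a Newton step and the union bound over blocks come from Wang et al. (2022). The variance formula for block means is due to Pan et al. (2021), and counting overlaps is familiar from incomplete U-statistics (Blom, 1976; Janson, 1984). The central limit theorem for weighted sums is classical (Hájek & Šidák, 1967). Following an iteration only until it leaves a ball is standard in stochastic approximation (Kushner & Yin, 2003). Defining a good event on part of a sample, so that the rest is independent of it, appears in work on inversion bias (Dereziński et al., 2021; Niu et al., 2025). Our contribution is the way these tools are combined. No lemma of Wang et al. (2022) or Pan et al. (2021) is invoked.

Section 2 defines the estimator and states the theorem. Section 3 examines its conditions in examples, and Section 4 closes with some remarks. The proofs are in the appendices.

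## 2 | SOS ESTIMATOR AND ITS LIMIT THEOREM

### 2.1 | Basic notations

Let $Z_i=(Y_i,X_i)$, $1\le i\le N$, be independent copies of $Z=(Y,X)$. Let $\ell(Z;\beta)$ be the conditional log-density of $Y$ given $X$. The parameter ranges over an open set $\Theta\subset\mathbb R^p$, with $p$ fixed, and its true value is $\beta_0$. Dots denote derivatives in $\beta$, and $s_i=\dot\ell(Z_i;\beta_0)$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\succeq$ for the positive semi-definite order. For any sequence $W_1,W_2,\dots$, a bar denotes the running mean $\bar W_k=k^{-1}\sum_{j\le k}W_j$.

Put $M=N-n+1$. The starting points $m_1,\dots,m_K$ are independent, uniform on $\{1,\dots,M\}$ and independent of the data. The $k$th block is $\mathcal S_k=\{m_k,\dots,m_k+n-1\}$. Its mean score and mean negative Hessian are

$$g_k(\beta)=\frac1n\sum_{i\in\mathcal S_k}\dot\ell(Z_i;\beta),\qquad H_k(\beta)=-\frac1n\sum_{i\in\mathcal S_k}\ddot\ell(Z_i;\beta).$$

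We abbreviate $g_k=g_k(\beta_0)$ and $H_k=H_k(\beta_0)$.

### 2.2 | SOS estimator

The procedure starts from the maximum likelihood estimator $\hat\beta_1=\bar\beta_1$ on $\mathcal S_1$. For $k=2,\dots,K$ it computes

$$\hat\beta_k=\bar\beta_{k-1}+H_k(\bar\beta_{k-1})^{-1}g_k(\bar\beta_{k-1}),\qquad \bar\beta_k=\frac1k\sum_{j=1}^k\hat\beta_j.$$

The SOS estimator is $\bar\beta_K$. If some $\hat\beta_k$ is undefined, we assign it a fixed default value. The proof shows that, under the conditions below, this happens with probability tending to zero. The leading term and its scale are

$$\bar U_K=\frac1K\sum_{k=1}^KU_k,\quad\text{where } U_k=-H_k^{-1}g_k,\qquad \tau^2=\frac1{nK}+\frac1N.$$

### 2.3 | Theoretical properties of the SOS estimator

The first five conditions are numbered as in Wang et al. (2022).

**(C1)** $n\to\infty$, $K\to\infty$, $n/N\to0$ and $\log K=o(n)$.

**(C2)** $Es_1=0$ and $-E\ddot\ell(Z;\beta_0)=E(s_1s_1^\top)$.

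**(C3)** The matrix $\Sigma^{-1}=E(s_1s_1^\top)$ is finite and positive definite.

**(C4)** On a neighbourhood of $\beta_0$, the third partial derivatives of $\ell(Z;\cdot)$ exist and are bounded in absolute value by an integrable function $D(Z)$.

**(C5)** The coordinates of $X$ are independent, non-degenerate Gaussian variables.

**(C6)** The likelihood has canonical form: $\ell(Z;\beta)=\beta^\top T(Z)-a(X;\beta)+q(Z)$.

Condition (C4) is weaker than its original version, in which the bound depends on $Y$ alone. Condition (C5) is used only in Section 3. On a connected parameter set, (C6) says exactly that the Hessian does not involve $Y$, which is the property used in the original proof. It covers the generalised linear models with canonical link and known dispersion.

**Theorem 1.** *Assume (C1)–(C4) and (C6).*

*(1) We have $\bar\beta_K-\beta_0=-\bar U_K+\Delta$ with $\Delta=O_p(\tau/\sqrt n)$. If $\operatorname{var}(\bar U_K)$ exists and is finite for at least one triple $(n,N,K)$, then $E\bar U_K=0$ for all large $n$, and $\operatorname{var}(\bar U_K)=\tau^2\Sigma\{1+o(1)\}$.*

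*(2) We have $\tau^{-1}(\bar\beta_K-\beta_0)\to_dN(0,\Sigma)$.*

Appendix B.1 contains the proof. The bound on $\Delta$ implies the original bound $O_p(\tau\sqrt{\log K/n})$. The proviso in part (1) is the weakest possible, because the variance formula itself implies it. It is not needed for the bound on $\Delta$ or for part (2). The ratio $nK/N$ is unrestricted and need not converge.

## 3 | MODEL EXAMPLES

The first example includes both models simulated by Wang et al. (2022).

**Example 1** (Linear, logistic and Poisson regression). Let $\ell(Z;\beta)=YX^\top\beta-b(X^\top\beta)+q(Z)$ on $\Theta=\mathbb R^p$, where $b(u)$ is $u^2/2$, $\log(1+e^u)$ or $e^u$.

**Proposition 1.** *In Example 1, conditions (C1) and (C5) imply every conclusion of Theorem 1, including the moment formulas.*

Appendix B.2 gives the verification. The next two examples explain why (C6) and the variance proviso have to be stated. In both, $p=1$ and $X\sim N(0,1)$.

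**Example 2** (A non-canonical parameter). Let $Y$ be independent of $X$ and exponential with rate $\beta^2$, where $\Theta=(0,\infty)$ and $\beta_0=1$.

**Example 3** (Rapidly vanishing information). Given $X$, let $Y\sim N(\beta e^{-X^4},1)$, where $\Theta=\mathbb R$.

**Proposition 2.** *Both examples satisfy (C2)–(C5) with a constant $D$.*

*(1) In Example 2, $E\bar U_K<0$ for every $(n,N,K)$. The choice $N=n^3$, $K=n^2$ satisfies (C1), yet $n(\bar\beta_K-\beta_0)\to_p1/4$, so that $\tau^{-1}(\bar\beta_K-\beta_0)\to_p\infty$.*

*(2) Example 3 also satisfies (C6), but $E\bar U_K^2=\infty$ for every $(n,N,K)$.*

This is proved in Appendix B.3. Example 2 has a smooth and strictly concave log-likelihood, so concavity cannot replace (C6).

## 4 | CONCLUDING REMARKS

We have proved the SOS limit theorem for canonical models by conditioning on the data for the remainder and on the block positions for the normal limit. The proof also shows what each main assumption does. The canonical form centres the leading term. The condition $\log K=o(n)$ enters only through a union bound, which ensures that no block has a nearly flat likelihood.

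Two questions seem worth pursuing. One is whether taking the Hessian and the score from different blocks restores the theorem for non-canonical models. The other is whether discarding nearly flat blocks removes the upper restriction on $K$.

## APPENDIX A. USEFUL LEMMAS

Here and in Appendix B.1, we assume (C1)–(C4) and (C6) and take $n$ large. The letter $C$ denotes constants that depend only on the model. We write $E^*$ for expectation given the data, and $\mathcal X$ for the $\sigma$-field generated by the covariates and the starting points.

Under (C6), $a(X;\cdot)$ is the logarithm of a Laplace transform. It is therefore smooth on $\Theta$ and convex on the convex hull of $\Theta$. Its first two derivatives at $\beta_0$ are the conditional mean and variance of $T(Z)$ given $X$ (Lehmann & Casella, 1998, Section 1.5). Thus $h(X;\beta)=-\ddot\ell(Z;\beta)\succeq0$ does not involve $Y$, and every $\mathcal X$-measurable matrix $B$ satisfies

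$$E(Bg_k\mid\mathcal X)=0,\qquad E(\|Bg_k\|^2\mid\mathcal X)=n^{-1}\operatorname{tr}(BH_kB^\top).\tag{A1}$$

Fix a closed ball about $\beta_0$ inside the neighbourhood in (C4), and let $L(X)$ be the Lipschitz constant of $h(X;\cdot)$ on it. Since $L(X)\le CD(Z)$, it is integrable. On this ball, $H_k(\cdot)$ is Lipschitz with constant $L_k=n^{-1}\sum_{i\in\mathcal S_k}L(X_i)$.

**Lemma 1.** *Let $\mathcal S_k'$ consist of the last $\lceil n/2\rceil$ indices of $\mathcal S_k$. There are constants $c,\delta,\gamma>0$ such that the indicator $G_k$ of the event*

$$\frac1n\sum_{i\in\mathcal S_k'}h(X_i;\beta)\succeq cI\quad\text{whenever }\|\beta-\beta_0\|\le\delta$$

*satisfies $P(G_k=0)\le2p^2e^{-\gamma n}$. When $G_k=1$, we have $H_k(\beta)\succeq cI$ for all such $\beta$.*

*Proof.* Let $J_i=1\{\|h(X_i;\beta_0)\|+L(X_i)\le\lambda\}$. By (C2), (C3) and dominated convergence, we can fix $\lambda$ and $c>0$ with $E\{J_ih(X_i;\beta_0)\}\succeq4cI$. Take $\delta\le c/\lambda$, no larger than the radius of the ball above. For $\|\beta-\beta_0\|\le\delta$,

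$$h(X_i;\beta)\succeq J_ih(X_i;\beta)\succeq J_ih(X_i;\beta_0)-cI.$$

It therefore suffices that the mean of $J_ih(X_i;\beta_0)$ over $\mathcal S_k'$ be $\succeq3cI$. This holds if each of its $p^2$ entries is within $c/p$ of its expectation. By Hoeffding (1963), a mean of $m$ independent variables in $[-\lambda,\lambda]$ deviates from its expectation by more than $t$ with probability at most $2e^{-mt^2/(2\lambda^2)}$. Hence $\gamma=c^2/(4p^2\lambda^2)$ works. The last claim follows from $h\succeq0$. ∎

Define $V_k=G_kH_k^{-1}g_k$, read as zero when $G_k=0$. By (A1), $EV_1=0$ and $E(\|V_1\|^2\mid\mathcal X)\le p/(cn)$. Since $L_1$ is $\mathcal X$-measurable and $\log K=o(n)$, we obtain

$$KP(G_1=0)\to0,\quad E\|g_1\|^2+E\|V_1\|^2\le\frac Cn,\quad EL_1\le C,\quad E(L_1\|V_1\|)\le\frac C{\sqrt n}.\tag{A2}$$

**Lemma 2.** *Let $W_k=\phi(Z_{m_k},\dots,Z_{m_k+n-1})$ be square integrable, where $\phi$ does not depend on $k$. Then*

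$$E^*\|\bar W_k\|^2\le\|E^*W_1\|^2+k^{-1}E^*\|W_1\|^2.$$

*If $EW_1=0$, then also $E\|E^*W_1\|^2\le(2n/M)E\|W_1\|^2$ and $E\|\bar W_K\|^2\le3n\tau^2E\|W_1\|^2$.*

*Proof.* Given the data, the $W_k$ are independent and identically distributed (i.i.d.). This gives the first bound, and also $E\|E^*W_1\|^2=E(W_1^\top W_2)$. Now let $EW_1=0$ and condition on $m_1,m_2$. The expectation of $W_1^\top W_2$ is zero if the two blocks are disjoint, and at most $E\|W_1\|^2$ otherwise. The blocks meet with probability at most $2n/M$, which gives the second bound. The third follows from the first two, because $2/M\le3/N$ for large $n$. ∎

**Lemma 3.** *If $G_k=1$ and $\beta=\beta_0+e$ with $\|e\|\le\delta$, then*

$$\|e+H_k(\beta)^{-1}g_k(\beta)-V_k\|\le c^{-1}L_k(\|e\|+\|V_k\|)\|e\|.$$

*Proof.* We have $g_k(\beta)=H_kV_k-\int_0^1H_k(\beta_0+te)e\,dt$. Multiplying the vector on the left by $H_k(\beta)$ therefore gives

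$$\int_0^1\{H_k(\beta)-H_k(\beta_0+te)\}e\,dt-\{H_k(\beta)-H_k\}V_k.$$

This has norm at most $L_k(\|e\|+\|V_k\|)\|e\|$, and $\|H_k(\beta)^{-1}\|\le1/c$. ∎

## APPENDIX B. PROOF OF THE THEOREM AND PROPOSITIONS

### B.1 Proof of Theorem 1

Part 1 bounds the remainder, Part 2 proves normality, and Part 3 derives the moment formulas.

**Part 1.** Fix $A>0$, put $r=A/\sqrt n$, and take $n$ so large that $r\le\delta$. Define

$$e_k=\bar\beta_k-\beta_0,\qquad R_k=\hat\beta_k-\beta_0-V_k,\qquad \epsilon_k=c^{-1}L_k(r+\|V_k\|).$$

Then $e_k=\bar V_k+\bar R_k$, and (A2) gives $E\epsilon_1=O(n^{-1/2})$. Consider the decreasing events

$$\Omega_1=\{G_1=1,\ \|g_1\|<cr/2\},\qquad \Omega_k=\Omega_{k-1}\cap\{G_k=1,\ \|e_k\|\le r\}.$$

*Step 1: the iterates stay within distance $r$ of $\beta_0$.* On $\Omega_1$, the mean log-likelihood of $\mathcal S_1$ at any point with $\|\beta-\beta_0\|=r$, minus its value at $\beta_0$, is at most $\|g_1\|r-cr^2/2<0$. By concavity, its maximiser $\hat\beta_1$ exists and satisfies $\|e_1\|<r$. Since $g_1(\hat\beta_1)=0$, the point $\hat\beta_1$ is its own Newton update. Lemma 3 thus covers the first step as well as the later ones:

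$$\|R_1\|\le\epsilon_1r\ \text{ on }\Omega_1,\qquad \|R_k\|\le\epsilon_k\|e_{k-1}\|\le\epsilon_kr\ \text{ on }\Omega_{k-1}\cap\{G_k=1\}.\tag{B1}$$

Put $\zeta_k=\|V_k\|/r+\epsilon_k$. By (B1), $\|e_k\|\le r\bar\zeta_k$ on $\Omega_{k-1}\cap\{G_k=1\}$. Hence $\Omega_K$ occurs whenever $\Omega_1$ occurs, all $G_k=1$ and all $\bar\zeta_k\le1$.

Given the data, the $\zeta_k$ are non-negative and i.i.d., so by symmetry $\bar\zeta_K,\bar\zeta_{K-1},\dots,\bar\zeta_1$ is a martingale. Doob's inequality says that a non-negative martingale exceeds $1$ with probability at most its mean. Averaging over the data gives $P(\max_k\bar\zeta_k>1)\le E\zeta_1$. By Markov's inequality and (A2),

$$P(\Omega_K^c)\le KP(G_1=0)+\frac{2E\|g_1\|}{cr}+E\zeta_1\le\frac CA+o(1).\tag{B2}$$

*Step 2: a scalar recursion.* Define the following functions of the data:

$$\eta=E^*\epsilon_1,\qquad d_k=E^*(\|\bar R_k\|1_{\Omega_k}),\qquad t_k=\|E^*V_1\|+\frac{r+(E^*\|V_1\|^2)^{1/2}}{\sqrt k}.$$

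Lemma 2 gives $E^*\|\bar V_k\|\le t_k$, so $E^*(\|e_k\|1_{\Omega_k})\le t_k+d_k$. Given the data, $\epsilon_j$ depends only on $m_j$, and is therefore independent of $\|e_{j-1}\|1_{\Omega_{j-1}}$. Summing (B1) yields

$$kd_k\le\sum_{j\le k}E^*(\|R_j\|1_{\Omega_j})\le\eta\Big\{r+\sum_{j<k}(t_j+d_j)\Big\}.\tag{B3}$$

Since $\sum_{j\le k}j^{-1/2}\le2\sqrt k-1$, we have $r+2\sum_{j<k}t_j\le4kt_k$. When $\eta\le1/4$, induction in (B3) therefore gives

$$d_k\le4\eta t_k\le t_k\qquad(1\le k\le K).$$

Markov's inequality given the data, together with (B2), now shows that

$$P(\|\bar R_K\|>4A\eta t_K)\le P(\Omega_K^c)+P(\eta>1/4)+\frac1A\le\frac CA+o(1).$$

For fixed $A$, we have $\eta=O_p(n^{-1/2})$. Also $t_K=O_p(\tau+\|EV_1\|)$, by (A2) and Lemma 2 applied to $V_k-EV_k$. As $A$ is arbitrary,

$$\bar R_K=O_p\{n^{-1/2}(\tau+\|EV_1\|)\}.\tag{B4}$$

Here $EV_1=0$; the term is displayed only for use in Appendix B.3. With probability tending to one, all $G_k=1$, and then $\bar V_K=-\bar U_K$ and $\Delta=\bar R_K$. Thus $\Delta=O_p(\tau/\sqrt n)$.

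**Part 2.** By Part 1, it suffices to prove that $\tau^{-1}\bar V_K\to_dN(0,\Sigma)$.

*Step 1: linearisation.* Taking $B=G_1H_1^{-1}-\Sigma$ in (A1) and using $EH_1=\Sigma^{-1}$, we get

$$nE\|V_1-\Sigma g_1\|^2=\operatorname{tr}E(G_1H_1^{-1}-2G_1\Sigma+\Sigma).$$

This tends to zero, because $G_1\to_p1$, $H_1\to_p\Sigma^{-1}$ and $\|G_1H_1^{-1}\|\le1/c$. Lemma 2 then gives

$$E\|\bar V_K-\Sigma\bar g_K\|^2=o(\tau^2).\tag{B5}$$

*Step 2: normality for arbitrary block positions.* Write

$$\bar g_K=\sum_{i=1}^Nw_is_i,\qquad w_i=\frac{\#\{k:i\in\mathcal S_k\}}{nK},\qquad Q=\sum_{i=1}^Nw_i^2.$$

Each of the $nKw_i$ blocks containing $i$ contributes $1/K$ to $\sum_{|j-i|<n}w_j$. By the Cauchy–Schwarz inequality,

$$nw_i\le\sum_{|j-i|<n}w_j\le(2nQ)^{1/2},\qquad\text{so}\qquad \max_i\frac{w_i^2}Q\le\frac2n.$$

Given the starting points, $Q^{-1/2}\bar g_K$ is a sum of independent centred vectors with total variance $\Sigma^{-1}$. For each $\varepsilon>0$, its Lindeberg sum is at most $E[\|s_1\|^21\{\|s_1\|>\varepsilon\sqrt{n/2}\}]$, which tends to zero. Lindeberg's theorem gives

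$$Q^{-1/2}\bar g_K\to_dN(0,\Sigma^{-1})\tag{B6}$$

along every deterministic sequence of block positions. The convergence is thus uniform over the positions, and (B6) holds unconditionally.

*Step 3: the size of $Q$.* Put $\xi_{kl}=|\mathcal S_k\cap\mathcal S_l|/n^2\le1/n$, so that

$$Q=\frac1{nK}+\frac1{K^2}\sum_{k\ne l}\xi_{kl}.$$

The probabilities $\pi_i=P(i\in\mathcal S_1)$ satisfy $\pi_i\le n/M$ and $\sum_i\pi_i=n$. Hence

$$E(\xi_{12}\mid m_1)\le\frac1M,\qquad E\xi_{12}=\frac1{n^2}\sum_i\pi_i^2\ge\frac1N.$$

Since $M/N\to1$ and $K\to\infty$, it follows that $EQ/\tau^2\to1$. The same upper bounds give $E\xi_{12}^2\le1/(nM)$ and $E(\xi_{12}\xi_{13})\le1/M^2$. Terms $\xi_{kl}$ with no common index are independent, so

$$\operatorname{var}(Q)\le\frac2{K^2nM}+\frac4{KM^2}=O(\tau^4/K).$$

Therefore $Q/\tau^2\to_p1$. With (B5), (B6) and Slutsky's theorem, this proves assertion (2).

**Part 3.** Let $\kappa_n=E\operatorname{tr}[\{\sum_{i\le n}h(X_i;\beta_0)\}^{-1}]$, which equals $E\|U_1\|^2$ by (A1). Suppose that $\bar U_K$ has a finite variance for some triple with block size $n_0$. All starting points coincide with positive probability, independently of the data, and then $\bar U_K=U_1$. Hence $\kappa_{n_0}<\infty$.

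For $n\ge2n_0$, the first $n_0$ observations of $\mathcal S_1$ lie outside $\mathcal S_1'$, so they are independent of $G_1$. Dropping all other observations from $nH_1$ can only increase its inverse. Since $U_1+V_1=(1-G_1)U_1$, (A1) and Lemma 1 give

$$E\|U_1+V_1\|^2=E\big[(1-G_1)\operatorname{tr}\{(nH_1)^{-1}\}\big]\le\kappa_{n_0}P(G_1=0)=o(1/n).$$

In particular $U_1$ is square integrable, and (A1) gives $E\bar U_K=0$. Lemma 2 and (B5) yield $E\|\bar U_K+\Sigma\bar g_K\|^2=o(\tau^2)$. Finally, $\operatorname{var}(\Sigma\bar g_K)=(EQ)\Sigma$ and $EQ/\tau^2\to1$, so $\tau^{-2}\operatorname{var}(\bar U_K)\to\Sigma$. ∎

### B.2 Proof of Proposition 1

The three models satisfy (C6), with $h(X;\beta)=b''(X^\top\beta)XX^\top$. In each of them,

$$e^{-|u|}/4\le b''(u)\le e^{|u|},\qquad |b'''(u)|\le e^{|u|}.$$

Under (C5), these bounds give (C2)–(C4) with $D(Z)=\|X\|^3\exp\{(\|\beta_0\|+1)\|X\|\}$.

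It remains to find $n_0$ with $\kappa_{n_0}<\infty$. Take $n_0=p+4$, and let $\mathbb X$ be the $n_0\times p$ design matrix. Then

$$\kappa_{n_0}\le4E\Big[\exp\Big(\sum_{i\le n_0}|X_i^\top\beta_0|\Big)\operatorname{tr}\{(\mathbb X^\top\mathbb X)^{-1}\}\Big].$$

The exponential factor is square integrable. The $j$th diagonal entry of $(\mathbb X^\top\mathbb X)^{-1}$ is $\|v_j\|^{-2}$, where $v_j$ is the projection of column $j$ onto the orthogonal complement of the other columns. Given those columns, $v_j$ is Gaussian in a five-dimensional space, with density at most $\{2\pi\operatorname{var}(X_{1j})\}^{-5/2}$. The function $\|v\|^{-4}$ is integrable near the origin of $\mathbb R^5$, so $E\|v_j\|^{-4}<\infty$. The Cauchy–Schwarz inequality now gives $\kappa_{n_0}<\infty$. ∎

### B.3 Proof of Proposition 2

**Part 1.** In Example 2, $\ell(Z;\beta)=2\log\beta-\beta^2Y$ is strictly concave. The score $2/\beta-2\beta Y$ has mean zero and variance $4/\beta^2=-E\ddot\ell$. The third derivative $4/\beta^3$ is bounded near $1$. Thus (C2)–(C5) hold.

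Let $y_k$ be the mean response in $\mathcal S_k$. On $|\beta-1|\le1/2$, the function $H_k(\beta)=2/\beta^2+2y_k$ is at least $8/9$ and is Lipschitz with constant $32$. We may therefore take $\delta=1/2$, $c=8/9$, $G_k\equiv1$ and $L_k\equiv32$. Then $g_k=2(1-y_k)$ and

$$V_k=-U_k=\frac{1-y_k}{1+y_k}=\frac{1-y_k}2+\frac{(1-y_k)^2}{2(1+y_k)}.$$

It follows that $E\bar U_K=-EV_1<0$. Moreover $nEV_1\to1/4$, by the central limit theorem and the uniform integrability supplied by $E\{n^2(1-y_1)^4\}=3+6/n$.

Since $|V_k|\le|1-y_k|$, the bounds (A2) hold. Lemmas 2 and 3 and the derivation of (B4) use the model only through concavity, the lower and Lipschitz bounds on $H_k(\cdot)$, and (A2). They therefore apply here. For $N=n^3$ and $K=n^2$, we have $\tau=\sqrt2\,n^{-3/2}$. Equation (B4) gives $\bar R_K=O_p(n^{-3/2})$, and Lemma 2 gives $\bar V_K=EV_1+O_p(n^{-3/2})$. Hence $n(\bar\beta_K-\beta_0)\to_p1/4$.

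**Part 2.** Example 3 has canonical form, with $h(X;\beta)=e^{-2X^4}$ and a vanishing third derivative, so (C2)–(C6) hold. For every $n$ and every $x>0$,

$$EU_1^2=\kappa_n\ge n^{-1}e^{2x^4}P(|X|>x)^n.$$

The right-hand side tends to infinity with $x$, so $EU_1^2=\infty$. Restricting to the event that all starting points coincide gives $E\bar U_K^2=\infty$. ∎
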